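# ON THE POSSIBLE ENTROPY CURVES OF LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error accumulation in a language model is often diagnosed from its *entropy curve*, the mean next-token entropy as a function of the number of generated tokens. Known bounds limit how far this curve can move. We ask which curves can occur at all when the model's log loss is within ε per token of optimal. For stationary text, small ε, and curves that avoid the ends of the entropy range, we answer the question up to constant factors: the possible curves are those whose squared slopes sum to O(ε) on every window of 1/ε steps. Necessity follows from an inequality with a sharp leading constant. Its proof gives a sampler, using three rollouts per token, that recovers a constant fraction of the excess loss implied by the curve. For sufficiency, we realize every admissible curve exactly, with a model whose entropy equals its expected log loss in every context. In particular, the known √(εt) bound on entropy drift cannot be attained at all times at once, and a rising curve does not show that a model ever emits an invalid token.

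## 1 INTRODUCTION

The manuscript *On the Entropy Calibration of Language Models* (Anonymous; later version by Cao et al., 2025) compares models by plotting entropy against generation step. It finds that base models of different sizes have similar slopes, and it recommends tuning a sampler until the slope vanishes. The theory available for these plots concerns their height: with excess log loss ε per token, entropy can drift by order $\sqrt{\varepsilon t}$ in $t$ steps (Braverman et al., 2020).

We ask about the whole plot. *Given a curve, how accurate can a model that produces it be?*

Let $g_t\in[0,1]$ be the mean next-token entropy after $t$ generated tokens, divided by the logarithm of the vocabulary size. For a nonempty interval $I\subseteq\{0,\dots,T-1\}$, define

$$S(I)=\sum_{t\in I}(g_{t+1}-g_t)^2,\qquad \kappa(g)=\max_I\ \min\Big\{S(I),\ \sqrt{S(I)/|I|}\Big\}.\tag{1}$$

Our answer is that, on stationary text, **the least excess loss compatible with the curve $g$ is of order $\kappa(g)$** (Corollary 5.2). The constants do not depend on the horizon or the vocabulary size.

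**Every model with curve $g$ can be improved by $\kappa(g)/60$ nats per token.** Pinsker's inequality allows each slope to have size $\sqrt\varepsilon$. We show that $1/\varepsilon$ consecutive slopes must share this allowance, in Euclidean norm (Theorem 4.1). The improvement comes from a sampler that rolls out only the original model, so it needs no surrogate for future entropy.

**Some model with curve $g$ has excess loss only $O(\kappa(g))$.** The construction matches the curve exactly at every step, and all of its token probabilities are correct up to a factor $1\pm O(\sqrt{\kappa(g)})$ (Theorem 5.1). Thus no argument based on the curve alone can certify more than a constant multiple of what the sampler recovers.

## 2 RELATED WORK

**Entropy calibration.** Braverman et al. (2020) prove the square-root bound and show that exponential tilting converts miscalibration into lower log loss. Their guaranteed gain is quadratic in one number. For the intractable global tilt this is the average calibration gap, and for the one-step tilt it is, on stationary text, the first slope. Both can vanish while $\kappa(g)$ is large. Cao et al. (2025) calibrate using an assumed predictor of future entropy. Ahmed & Singh (2026) and Uffenheimer & Weinstein (2026) give efficient samplers for tilts with short lookahead. These works adjust a given model and do not describe the set of attainable curves.

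**Error accumulation.** Imitation learning bounds the change in cumulative reward by the one-step error (Ross & Bagnell, 2010), or by a variance and a divergence between whole trajectories (Foster et al., 2024). We bound all the slopes jointly by the divergence of a single step.

**Response inequalities.** The closest result we know is in statistical physics. Extending Dechant & Sasa (2020), Dechant (2025) bounds the integrated squared *linear* response of a stationary Markov system by the variance of the observable. By Parseval's identity, this is the analogue of Theorem 4.1 in the limit $\varepsilon\to0$ with the horizon fixed. That paper leaves nonlinear response open. In our discrete-time setting, the linear bound is false at finite ε over long horizons. We find the missing term and prove a converse.

**Techniques.** We borrow betting inequalities (Waudby-Smith & Ramdas, 2024), the telescoping of value-function variances (Azar et al., 2013), and the two-candidate tournament (Dathathri et al., 2024). Lemma A.5 adapts the complex Riesz products of Salem & Zygmund (1947).

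## 3 PRELIMINARIES

Let $V$ be the vocabulary, $X\in V^*$ a random prompt, and $Y\sim p^*(\cdot\mid X)$ the next human token. A model $\hat p$ has log loss and excess loss

$$\mathcal L(\hat p)=\mathbb E[-\log\hat p(Y\mid X)],\qquad \varepsilon=\mathcal L(\hat p)-\mathcal L(p^*).$$

We assume $\varepsilon<\infty$. For a context $u$, let $h(u)\in[0,1]$ be the entropy of $\hat p(\cdot\mid u)$ divided by $\log|V|$. Define the *entropy forecasts* and the *entropy curve* by

$$f_0=h,\qquad f_{t+1}(u)=\sum_y\hat p(y\mid u)f_t(uy),\qquad g_t=\mathbb E f_t(X)\quad(0\le t\le T).$$

Thus $f_t(u)$ is the expected value of $h$ after $t$ generated tokens. The $n$-step future entropy of $u$ is $\log|V|\sum_{t<n}f_t(u)$. We write $s_t=g_{t+1}-g_t$ for the slopes and $\sigma_t^2=\operatorname{Var}f_t(X)\le1/4$. In particular, $\sigma_0$ can be measured by teacher forcing.

We measure nonstationarity by how much one more human token changes the law of a forecast:

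$$\eta=\max_{t<T}W_1\big(f_t(XY),\,f_t(X)\big).$$

Here $W_1$ is the largest difference between the expectations of a 1-Lipschitz function. Three remarks will be useful.

(a) In the *stationary setting*, human text is a stationary process, the model reads a window of fixed length, and prompts have a fixed length that fills the window. Then $\eta=0$, and ε is the excess loss at every later position. This idealizes entropy rate constancy (Genzel & Charniak, 2002).

(b) For any text and any model, choosing the prompt length uniformly from $N$ consecutive values gives $\eta\le1/N$. Indeed, the laws of $X$ and $XY$ are then at total variation distance $1/N$.

(c) In the stationary setting, $g_a$ and $g_b$ are the means of $f_a$ after $b-a$ human tokens and after $b-a$ model tokens, respectively. The chain rule and Pinsker's inequality give

$$\varepsilon\ge 2\max_{a<b}\frac{(g_b-g_a)^2}{b-a}.\tag{2}$$

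The case $a=0$ is the square-root bound. We use (2) as the baseline for comparison.

## 4 SLOPES AND EXCESS LOSS

When $\eta=0$, a positive slope $s_t$ means that a model token leads to more entropy $t$ steps later than a human token does. Algorithm 1 uses this difference to choose between two candidates. A *stake* is an affine function $\beta:[0,1]\to(-1,1)$.

> **Algorithm 1** Three-rollout sampling
>
> **Inputs:** model $\hat p$, context $u$, lag $0\le t<T$, stake $\beta$
>
> 1. Draw $y,y'$ independently from $\hat p(\cdot\mid u)$.
> 2. Independently extend $uy$ and $uy'$ by $t$ model tokens each, and extend $u$ by $t+1$ model tokens. Let $Z,Z',Z''$ be the values of $h$ at the three endpoints.
> 3. Return $y$ with probability $\frac12\big(1+\beta(Z'')(Z'-Z)\big)$, and otherwise return $y'$.

The algorithm makes at most $3T+1$ model calls per token. Call its output distribution $\hat p_{t,\beta}$, and let

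$$G=\sup_{t,\beta}\big[\mathcal L(\hat p)-\mathcal L(\hat p_{t,\beta})\big].$$

Then $0\le G\le\varepsilon$, since $\beta=0$ is allowed and no model has lower loss than $p^*$.

**Theorem 4.1.** *For every model, every distribution of prompts and text, and every interval $I$ with first element $a$,*

$$\sqrt{S(I)}\ \le\ \sigma_a\sqrt{2G}+(7G+2\eta)\sqrt{|I|}.\tag{3}$$

*Consequently, $\varepsilon\ge G\ge\kappa(g)/60-\eta$.*

The idea is that a slope at lag $t$ requires the forecast $f_t$ to be sensitive to the newest token. That sensitivity uses up part of the variance of the forecast, and all lags draw on the same variance. Model error can replenish it, but only at a rate that Algorithm 1 can also turn into a gain. The proof, in Appendix A.1, uses only $0\le h\le1$, so it applies to any bounded statistic of the context.

The parameters can be fitted with polynomial resources. By Lemma A.1, the gain is concave in $\beta$, so stakes bounded by $1/2$ retain at least $G/2$. For such stakes, the gain on one example is bounded, and it is Lipschitz in the stake and the two forecasts. Estimating each forecast by $O(\zeta^{-2})$ rollouts therefore introduces bias $O(\zeta)$. Hoeffding's inequality and a union bound over a grid show that $O(\zeta^{-2}\log(2T/\zeta))$ independent examples suffice to find parameters with gain at least $G/2-\zeta$, with probability $0.99$.

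## 5 ATTAINABLE CURVES

### 5.1 Theory

We now show that (3) is the only obstruction, up to constants. Assume that $|V|\ge8$ is a multiple of four, and set $h_{\min}=\log4/\log|V|$.

**Theorem 5.1.** *There are universal constants $c,C>0$ with the following property. Let $\theta>0$, and let $g_0,\dots,g_T$ be any sequence in $[h_{\min}+\theta,\,1-\theta]$ with $\kappa(g)\le c\theta^2$. Then there is a pair $(p^*,\hat p)$ in the stationary setting, with window length $T$, whose entropy curve is exactly $g$. Moreover, in every context that fills the window:*

*(a) $D_{KL}(p^*\,\|\,\hat p)\le C\kappa(g)/\theta^2$;*

*(b) the two next-token distributions have the same support, on which $|\log(p^*/\hat p)|\le C\sqrt{\kappa(g)}/\theta$;*

*(c) the model's next-token entropy equals its expected log loss.*

Each token in the construction carries two bits that are slightly biased in human text and fair in generated text. The model uses one stream of bits to estimate roughly how long it has been generating. It uses the other to cancel the error of that estimate exactly in expectation. The main difficulty is keeping this correction bounded independently of $T$ (Appendix A.2).

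Combining the two theorems answers our question.

**Corollary 5.2.** *For $g$ as in Theorem 5.1, let $\varepsilon^*(g)$ be the infimum of the excess loss over all pairs in the stationary setting with entropy curve $g$. Then*

$$\kappa(g)/60\ \le\ \varepsilon^*(g)\ \le\ C\kappa(g)/\theta^2 .$$

For small perturbations, the leading constant in (3) is also optimal, whatever the shape of the curve.

**Proposition 5.3.** *Fix a unit vector $v\in\mathbb R^T$ and a sufficiently small $\sigma>0$. There are pairs in the stationary setting with $\sigma_0=\sigma$ and $\varepsilon\to0$ whose slope vectors equal $(1+o(1))\,\sigma\sqrt{2\varepsilon}\,v$.*

### 5.2 Examples

The table compares (2) with the true order of $\varepsilon^*$, for curves of height $D$ that satisfy the hypotheses of Theorem 5.1. Constant factors are omitted.

| Shape of $g_t-g_0$ | Bound from (2) | $\kappa(g)$ |
|---|---|---|
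| Line, $Dt/T$ | $D^2/T$ | $D^2/T$ |
| Square root, $D\sqrt{t/T}$ | $D^2/T$ | $D^2\log T/T$ |
| $\sqrt T$ equal, evenly spaced jumps | $D^2/T$ | $\min\{D^2T^{-1/2},\,DT^{-3/4}\}$ |
| Alternating $0,D,0,D,\dots$ | $D^2$ | $\min\{D^2T,\,D\}$ |

So Pinsker's inequality can be loose by a power of $T$, even for monotone curves. We draw four further conclusions.

(a) **The square-root bound cannot be attained at all times.** If $\eta=0$, $T\ge2$, $\mu>0$, and $g_t-g_0\ge\mu\sqrt t$ for every $t\le T$, then $\mu\le\sqrt{480\,\varepsilon/\log T}$ (Appendix A.3). The second row shows that the logarithm is of the right order.

(b) **The second term of (3) is necessary.** For small $D$ and $T\gg1/D$, the last row gives models with $\varepsilon\asymp D$. Their slope vectors have norm of order $\varepsilon\sqrt T$, which is much larger than $\sqrt\varepsilon$.

(c) **A curve does not identify its cause.** Rising entropy is commonly attributed to rare invalid tokens that derail generation. Suppose such a model has small excess loss ε on stationary text, and its curve lies in the stated range. Then the same curve arises from a pair with excess loss $O(\varepsilon/\theta^2)$ in which the model never emits an invalid token.

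(d) **Short lookahead can miss all of the drift.** Tilt $\hat p$ exponentially by its $k$-step future entropy. The log loss is convex in the tilt parameter, and when $\eta=0$ its derivative at zero is proportional to $g_k-g_0$. If the curve is flat up to step $k$, the untilted model is therefore optimal in this family. By Theorem 5.1, the rest of the curve can still have any admissible shape. The transfer from next-token to full-sequence calibration that Uffenheimer & Weinstein (2026) ask about thus needs assumptions beyond stationarity and low excess loss.

## 6 CONCLUSION

On stationary text, the sum of squared slopes determines, up to constants, how much excess loss an entropy curve implies. That loss is recoverable with rollouts of the original model.

These results have limits. We report no experiments, and the constant in Theorem 5.1 is large and unoptimized. Algorithm 1 lowers log loss, but we do not claim that it calibrates the model. Finally, the published plots use prompts of a fixed short length. To apply Theorem 4.1 to them, one must either estimate $\eta$ or randomize the prompt length.

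## REFERENCES

K. Ahmed and S. Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.

Anonymous. On the entropy calibration of language models. Manuscript under double-blind review.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, and Y. Zhang. Calibration, entropy rates, and memory in language models. *ICML*, 2020.

S. Cao, G. Valiant, and P. Liang. On the entropy calibration of language models. *NeurIPS*, 2025. arXiv:2511.11966.

S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 634, 2024.

A. Dechant. Finite-frequency fluctuation-response inequality. arXiv:2510.15228, 2025.

A. Dechant and S. Sasa. Fluctuation-response inequality out of equilibrium. *PNAS*, 117, 2020.

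D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

D. Genzel and E. Charniak. Entropy rate constancy in text. *ACL*, 2002.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

R. Salem and A. Zygmund. On a theorem of Banach. *PNAS*, 33, 1947.

Y. Uffenheimer and O. Weinstein. Efficient calibration via rejection sampling. arXiv:2612.33043, 2026.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86, 2024.

## A PROOFS

### A.1 Proof of Theorem 4.1

Let $\xi_t=f_{t+1}(X)-f_t(XY)\in[-1,1]$, and let $w_t=\mathbb E\xi_t^2$. We state two lemmas, deduce the theorem, and then prove the lemmas.

**Lemma A.1.** *Algorithm 1 has output distribution*

$$\hat p_{t,\beta}(y\mid u)=\hat p(y\mid u)\Big(1+\beta(f_{t+1}(u))\big(f_{t+1}(u)-f_t(uy)\big)\Big).$$

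*Its gain in log loss is therefore $\mathbb E\log\big(1+\beta(f_{t+1}(X))\,\xi_t\big)$.*

**Lemma A.2.** *For every $t<T$ and every affine $\psi:[0,1]\to[-1,1]$,*

$$\mathbb E\big[\psi(f_{t+1}(X))\,\xi_t\big]\le G+\sqrt{2Gw_t}.$$

*Proof of Theorem 4.1.* Write $n=|I|$ and $W=\sum_{t\in I}w_t$. We have

$$s_t=\mathbb E\xi_t+\mathbb Ef_t(XY)-\mathbb Ef_t(X).$$

Lemma A.2 with $\psi=\pm1$ gives $|s_t|\le\sqrt{2Gw_t}+G+\eta$. By the triangle inequality in $\mathbb R^n$,

$$\sqrt{S(I)}\le\sqrt{2GW}+(G+\eta)\sqrt n.\tag{4}$$

To bound $W$, put $A_t=\mathbb E(f_t(X)-g_a)^2$, so that $A_a=\sigma_a^2$. The function $z\mapsto(z-g_a)^2$ is 2-Lipschitz on $[0,1]$. Hence

$$A_t+2\eta\ \ge\ \mathbb E(f_t(XY)-g_a)^2=A_{t+1}-2\,\mathbb E\big[(f_{t+1}(X)-g_a)\xi_t\big]+w_t .$$

Lemma A.2 with $\psi(z)=z-g_a$ now gives

$$w_t\le A_t-A_{t+1}+2\eta+2G+2\sqrt{2Gw_t}.$$

Summing over $I$ and applying Cauchy–Schwarz, we get

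$$W\le\sigma_a^2+2n(\eta+G)+2\sqrt{2GnW}.$$

Equivalently, $(\sqrt W-\sqrt{2Gn})^2\le\sigma_a^2+2n\eta+4Gn$. Therefore

$$\sqrt W\le\sigma_a+\sqrt{2n\eta}+(2+\sqrt2)\sqrt{Gn}.$$

Substitute this into (4) and use $2\sqrt{G\eta}\le G+\eta$. The coefficient of $\sqrt n$ is at most $(4+2\sqrt2)G+2\eta$, which proves (3).

For the last claim, put $G'=G+\eta$. Since $\sigma_a\le1/2$, inequality (3) gives $\sqrt{S(I)}\le\sqrt{G'/2}+7G'\sqrt n$. If $G'n\le1$, then $S(I)\le(7+2^{-1/2})^2G'\le60G'$. If $G'n>1$, then $\sqrt{S(I)/n}\le8G'$. Thus $\kappa(g)\le60G'$. ∎

*Proof of Lemma A.1.* Given the first candidate $y$, the variables $Z,Z',Z''$ are independent, with means $f_t(uy)$, $f_{t+1}(u)$ and $f_{t+1}(u)$. Since $\beta$ is affine, the probability that the first candidate equals $y$ and is selected is half of the stated expression. By symmetry, the second candidate contributes the other half. ∎

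*Proof of Lemma A.2.* Let $U=\psi(f_{t+1}(X))\xi_t$ and $0<\lambda<1$. Then $\lambda\psi$ is a stake, $|U|\le1$, and $\mathbb EU^2\le w_t$. The power series of the logarithm gives $\log(1+z)\ge z-z^2/(2(1-\lambda))$ for $|z|\le\lambda$. By Lemma A.1,

$$G\ge\mathbb E\log(1+\lambda U)\ge\lambda\,\mathbb EU-\frac{\lambda^2w_t}{2(1-\lambda)}.$$

Writing $1/\lambda=1+r$, we obtain $\mathbb EU\le G+Gr+w_t/(2r)$ for every $r>0$. Take the infimum over $r$. ∎

### A.2 Proof of Theorem 5.1

Throughout, $C$ denotes a universal constant that may change between occurrences. Fix $0<\delta\le1/2$ and let $m=\lceil16/\delta^2\rceil$, so that $16\le m\delta^2\le17$.

For $0\le t\le T$, let $P_t$ be the product law on $\{\pm1\}^T$ in which coordinates $1,\dots,t$ have mean $0$ and the others have mean $\delta$. Write $\mathbb E_t$ for expectation when $x$ and $x'$ are independent with law $P_t$. For a sequence $d_0,\dots,d_T$, write $\nabla d_t=d_{t+1}-d_t$ and define the seminorm

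$$N(d)=\max_{|I|\le m}\Big(m\sum_{t\in I}(\nabla d_t)^2\Big)^{1/2}.$$

Applying Cauchy–Schwarz on blocks of length at most $m$ gives

$$|d_t-d_s|\le N(d)\,\lceil|t-s|/m\rceil.\tag{5}$$

We use three lemmas. The first estimates $t$ from the bits. The second controls the slopes of any expectation, and the third builds bounded functions with prescribed expectations.

**Lemma A.3.** *There is a function $\tau=\tau(x')\in\{0,\dots,T\}$ such that $P_t(|\tau-t|\ge jm)\le2e^{-2j}$ for all $t$ and all integers $j\ge1$.*

**Lemma A.4.** *If $\varphi$ is a real function of $x'$ and $\Phi_t=\mathbb E_t\varphi$, then $N(\Phi)^2\le C\max_t\operatorname{Var}_{P_t}\varphi$.*

**Lemma A.5.** *Suppose $\max_t|d_t|\le\Lambda$ and $\sum_{t<T}(\nabla d_t)^2\le\delta^2\Lambda^2$. Then some function $F(x)$ satisfies $|F|\le8\Lambda$ and $\mathbb E_tF=d_t$ for all $t$.*

*Proof of Theorem 5.1.* Write $N=N(g)$. In the first two steps we construct a function $F(x,x')$ with

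$$\mathbb E_tF=g_t\ \text{ for all }t,\qquad \min g-C_0N\le F\le\max g+C_0N,\tag{6}$$

where $C_0\ge1$ is universal.

**Step 1: a coarse fit.** By (5) and Lemma A.3,

$$\mathbb E_t(g_\tau-g_t)^2\le N^2\,\mathbb E_t\lceil|\tau-t|/m\rceil^2\le CN^2.$$

Hence the residual $R_t=g_t-\mathbb E_tg_\tau$ satisfies $\|R\|_\infty\le CN$. Lemma A.4, applied to $\varphi=g_\tau$, gives $N(R)\le CN$.

**Step 2: an exact correction.** For $0\le j\le\lceil T/m\rceil$, define

$$\chi_j(t)=\max\{0,\,1-|t/m-j|\},\qquad \Gamma_j=\mathbf 1\{|\tau-jm|<2m\},\qquad \gamma_j(t)=\mathbb E_t\Gamma_j.$$

The functions $\chi_j$ sum to one on $\{0,\dots,T\}$, and $N(\chi_j)\le1$. For each $x'$, at most four of the $\Gamma_j$ are nonzero. Lemma A.4 gives $N(\gamma_j)\le C$. On the set $J_j=\{0\le t\le T:|t-jm|\le m\}$, Lemma A.3 gives $\gamma_j\ge1-2e^{-2}\ge1/2$.

Let $d^j=\chi_jR/\gamma_j$ on $J_j$, and let $d^j=0$ elsewhere. Then $\|d^j\|_\infty\le CN$. If $t$ and $t+1$ both lie in $J_j$, then

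$$|\nabla d^j_t|\le2\|R\|_\infty|\nabla\chi_j(t)|+2|\nabla R_t|+4\|R\|_\infty|\nabla\gamma_j(t)|.$$

Otherwise $d^j_t=d^j_{t+1}=0$, because $\chi_j$ vanishes at $jm\pm m$. The increments within $J_j$ are covered by two intervals of length at most $m$, so

$$\sum_{t<T}(\nabla d^j_t)^2\le CN^2/m\le C\delta^2N^2.$$

Lemma A.5 supplies functions $F_j(x)$ with $|F_j|\le CN$ and $\mathbb E_tF_j=d^j_t$. Set

$$F(x,x')=g_{\tau(x')}+\sum_j\Gamma_j(x')F_j(x).$$

At most four summands are nonzero, which gives the range bound in (6). Since $x$ and $x'$ are independent,

$$\mathbb E_tF=g_t-R_t+\sum_j\gamma_j(t)\,d^j_t=g_t-R_t+\sum_j\chi_j(t)R_t=g_t.$$

**Step 3: the choice of $\delta$.** Write $\kappa=\kappa(g)$. If $\kappa=0$, then $g$ is constant, and we use $F=g_0$ and $\delta=0$ in Step 4. Otherwise take $\delta^2=17C_0^2\kappa/\theta^2$. This is at most $1/4$ if we set $c=1/(68C_0^2)$.

We then have $m\kappa\le\theta^2/C_0^2\le1$. By (1), every interval satisfies $S(I)\le\max\{\kappa,\kappa^2|I|\}$. Hence

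$$N^2\le\max\{m\kappa,\,m^2\kappa^2\}\le\theta^2/C_0^2,$$

and (6) shows that $F$ takes values in $[h_{\min},1]$.

**Step 4: the source and the model.** Identify $V$ with $\{\pm1\}^2\times\{1,\dots,|V|/4\}$, so that a token consists of two bits and a symbol. In a context $u$, let $(x_k,x'_k)$ be the bits of the $k$-th most recent token, for $1\le k\le T$. By continuity of entropy, there is a distribution $\pi_{x,x'}$ on symbols with entropy $F(x,x')\log|V|-\log4$.

Both $p^*$ and $\hat p$ draw the next symbol from $\pi_{x,x'}$ and, independently, draw two independent bits. The bits have mean $\delta$ under $p^*$ and mean $0$ under $\hat p$. To obtain a stationary source, draw a two-sided i.i.d. sequence of bit pairs, and then draw the symbols conditionally independently given the bits.

The model's normalized entropy is $h=F$. After $t$ generated tokens, $(x,x')$ has law $P_t\otimes P_t$, so the entropy curve is $\mathbb E_tF=g_t$.

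Only the two bits contribute to the KL divergence. Each contributes at most its $\chi^2$ divergence $\delta^2$, which proves (a). The ratio $p^*/\hat p$ lies in $[(1-\delta)^2,(1+\delta)^2]$, which proves (b). The expected log loss in a context is $\log4$ plus the entropy of $\pi_{x,x'}$. This equals the model's entropy, which proves (c). ∎

*Proof of Lemma A.3.* Let $\tau$ be the smallest maximizer of $\ell_k=P_k(x')$, and let $\rho=\frac12(\sqrt{1+\delta}+\sqrt{1-\delta})$. Then

$$\rho^2=\tfrac12\big(1+\sqrt{1-\delta^2}\big)\le1-\delta^2/4,$$

so $\rho^m\le e^{-2}$. We have $\ell_{k-1}/\ell_k=1+\delta x'_k$. Under $P_t$, each of the two sequences $\rho^{-n}\sqrt{\ell_{t\pm n}/\ell_t}$, indexed by $n\ge0$, is therefore a running product of independent nonnegative factors of mean one.

If $|\tau-t|\ge jm$, then one of these two martingales reaches $\rho^{-jm}\ge e^{2j}$. By Doob's maximal inequality, each does so with probability at most $e^{-2j}$. ∎

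*Proof of Lemma A.4.* Fix $I=\{a,\dots,b-1\}$ with $b-a\le m$. For $a\le t\le b$, the density of $P_t$ with respect to $P_b$ is $M_t=\prod_{t<k\le b}(1+\delta x'_k)$.

Under $P_b$, the bits $x'_1,\dots,x'_b$ are fair. The differences $M_t-M_{t+1}=\delta x'_{t+1}M_{t+1}$, for $t\in I$, thus have mean zero and are mutually orthogonal. Their squared norms are at most $\delta^2(1+\delta^2)^m\le e^{17}\delta^2$. Since

$$\Phi_t-\Phi_{t+1}=\mathbb E_b\big[(\varphi-\Phi_b)(M_t-M_{t+1})\big],$$

Bessel's inequality gives $m\sum_{t\in I}(\nabla\Phi_t)^2\le17e^{17}\operatorname{Var}_{P_b}\varphi$. ∎

*Proof of Lemma A.5.* We may assume $\Lambda>0$. Put $z_t=(d_t-d_0)/(4\Lambda)$, so that $|z_t|\le1/2$. Define complex numbers $\Pi_t$ and real numbers $c_t$ by

$$\Pi_0=1,\qquad c_t=\frac{z_t-z_{t-1}}{\delta\operatorname{Re}\Pi_{t-1}},\qquad \Pi_t=\Pi_{t-1}(1+i\delta c_t).$$

By induction, $\operatorname{Im}\Pi_t=z_t$ and $|\Pi_t|\ge1$. Hence $|\operatorname{Re}\Pi_t|\ge1/2$, so the recursion is well defined and

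$$\sum_tc_t^2\le4\delta^{-2}\sum_t(\nabla z_t)^2\le1/4.$$

Set

$$F(x)=d_0+4\Lambda\operatorname{Im}\prod_{k=1}^T\big(1+ic_k(\delta-x_k)\big).$$

The mean of $\delta-x_k$ under $P_t$ is $\delta$ for $k\le t$ and zero for $k>t$. By independence, $\mathbb E_tF=d_0+4\Lambda\operatorname{Im}\Pi_t=d_t$. Since $|\delta-x_k|\le2$, the product has modulus at most $\exp(2\sum_kc_k^2)\le\sqrt e$. Thus $|F|\le(1+4\sqrt e)\Lambda\le8\Lambda$. ∎

### A.3 Sharpness and examples

*Proof of Proposition 5.3.* Write $v=(v_0,\dots,v_{T-1})$. Use Step 4 above, but make the second bit fair under both distributions, and take

$$F=\frac{1+h_{\min}}2+\frac{\sigma}{\sqrt{1-\delta^2}}\sum_{k=1}^Tv_{k-1}(\delta-x_k).$$

If $4\sigma\|v\|_1\le1-h_{\min}$, then $F\in[h_{\min},1]$ for all $\delta\le1/2$. Direct calculation gives $\sigma_0=\sigma$, $s_t=\sigma\delta v_t/\sqrt{1-\delta^2}$, and $\varepsilon=\delta^2/2+O(\delta^4)$. Let $\delta\to0$. ∎

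*Proof of claim (a) in Section 5.2.* Let $n=\lceil\sqrt T\rceil$ and $I=\{0,\dots,n-1\}$. Hardy's inequality states that $\sum_{t=1}^n\big(t^{-1}\sum_{k<t}s_k\big)^2\le4\sum_{k<n}s_k^2$. It gives

$$S(I)\ge\frac{\mu^2}4\sum_{t=1}^n\frac1t\ge\frac{\mu^2\log T}8=:Q.$$

Since $\mu^2T\le1$ and $n\le2\sqrt T$, we have $Qn\le1$, and so $\sqrt{Q/n}\ge Q$. Hence $\kappa(g)\ge Q$, and Theorem 4.1 gives $\varepsilon\ge\mu^2\log T/480$. ∎

*The values of $\kappa$ in the table.* For the line, $S(I)=D^2|I|/T^2$. For the alternating curve, $S(I)=D^2|I|$. Both values of $\kappa$ then follow from (1).

For the square root, the preceding proof gives the lower bound. The upper bound follows from $\kappa(g)\le\sum_ts_t^2\le(D^2/T)\sum_{t=1}^T1/t$.

For the jumps, take $T=n^2$. An interval containing $j$ jumps has $S(I)=jD^2/n^2$, and for $j\ge2$ the shortest such interval has length of order $jn$. Up to constants, the maximum in (1) is attained at $j=n$, where it equals $\min\{D^2/n,\,D/n^{3/2}\}$. ∎
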